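# On the Failure of Posterior Feedback in Signaling Games with a Unique Coarse Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mirror ascent in finite signaling games where the Receiver has a unique best response to each truthful signal and the truthful outcome is the only extensive-form coarse correlated equilibrium (EFCCE). Regret-minimizing dynamics converge on average in such games. The first-order dynamics of Sahitaj, Tsikiridis and Bichler, however, give the Receiver posterior payoffs, which differ from the payoff gradient by a positive factor. We determine how many Sender types can lack a dominant truthful signal before this factor destroys convergence. With at most one such type, entropic mirror ascent and its optimistic variant converge in last iterate from every interior profile. With two, both fail on an open set of $3\times3\times3$ games and an open set of initial profiles. The failure also occurs with Tsallis and log-barrier regularizers. In larger games of a fixed size, still with two such types, convergence of the entropic dynamics from the uniform profile is undecidable. In all these counterexamples, the entropic dynamics converge globally once they are given the true gradient.

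## 1 Introduction

Convergence of learning in games is usually proved in one of two ways. One can study the geometry of the vector field that the players follow. Alternatively, one can show that the game has a single coarse correlated equilibrium, which the average play of no-regret learners must approach. In normal-form games both arguments concern the same algorithms, since following the payoff gradient is also how players control regret.

Sahitaj, Tsikiridis and Bichler [2026], henceforth STB, develop both arguments for signaling games. They prove that strict separating perfect Bayesian equilibria (PE) are variationally stable, which gives local convergence of mirror ascent. They also prove that the truthful outcome is the unique EFCCE when truthful signaling is dominant for every type and the Receiver's replies to it are unique. This gives global convergence of regret minimizers.

Here the two arguments concern different algorithms. In the field that STB analyze and simulate, the Receiver evaluates an action under the posterior at the observed signal. We call this *posterior feedback*. Regret is governed by *gradient feedback*, which also weights each signal by its probability. The weights are positive on the Bayes-defined region, so they affect neither best responses nor equilibria there. We ask how far uniqueness of the EFCCE extends the local guarantee for posterior feedback to a global one.

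### 1.1 Our Results

Call a type *opportunistic* if it violates STB's dominance assumption. Throughout, the Receiver has a unique best response to each truthful signal, and the truthful outcome is the unique EFCCE.

One opportunistic type can be allowed. Entropic online mirror ascent (OMA) and its optimistic variant (Opt. OMA) then converge exponentially fast from every interior profile (Theorem 1). In particular, these algorithms converge globally in last iterate on STB's honest-signaling games.

Our main results show that two cannot be allowed. We introduce *detection games*, in which two types can gain by imitating each other, but only when the Receiver replies suboptimally. Under gradient feedback, both algorithms converge globally in these games (Proposition 1). Under posterior feedback, they can drive two of the Receiver's equilibrium actions to probability zero. This happens with three types, survives payoff perturbations, and extends to other regularizers (Theorem 2).

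Finally, no decidable condition identifies the detection games in which the entropic dynamics converge from the uniform profile. Even when they converge, the time needed has no computable bound (Theorem 3 and Corollary 1). This construction uses a large fixed number of types and exact payoff values. We make no claims about projected gradient ascent or PPO. Table 1 summarizes the results.

**Table 1.** Entropic OMA and Opt. OMA when the truthful outcome is the unique EFCCE.

| Class of games | Feedback | Last iterate | Result |
|---|---|---|---|
| at most one opportunistic type | posterior | converges from every interior profile | Thm. 1 |
| detection games | gradient | converges from every interior profile | Prop. 1 |
| detection games, three types | posterior | fails on open sets of games and initial profiles | Thm. 2 |
| detection games, fixed large size | posterior | convergence from the uniform profile is undecidable | Thm. 3, Cor. 1 |

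### 1.2 Related Work

**Learning in extensive-form games.** Posterior and gradient feedback correspond to Q-values and to the counterfactual values of Zinkevich et al. [2007]. Liu, Farina and Ozdaglar [2024] obtain best-iterate convergence with Q-values in regularized zero-sum games, by keeping reach probabilities bounded below and slowly varying. In our examples these probabilities repeatedly become very small.

**Cycles and computation in learning dynamics.** Our oscillator follows the cycles of Shapley [1964] and Jordan [1993]; see also Gaunersdorfer and Hofbauer [1995]. Anagnostides et al. [2026] use an oscillation to keep the cumulative payoff of an improving direction negative, and we suppress the equilibrium action in a similar way. Computing with piecewise-constant velocities goes back to Asarin, Maler and Pnueli [1995].

That learning dynamics can compute is known. Andrade, Frongillo and Piliouras [2022] prove this for replicator dynamics. Hirota [2026] obtains noncomputable basin probabilities, including for multiplicative weights with variable step sizes. Those results concern gradient feedback in normal-form games. There, replicator dynamics has bounded regret, so its averages converge whenever the coarse correlated equilibrium is unique. What is new in Theorem 3 is that undecidability arises in games where gradient feedback converges globally, and is caused by Bayesian normalization alone.

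**Signaling games.** Off-path beliefs can sustain additional equilibria [Cho and Kreps, 1987], and learning can restrict these beliefs [Fudenberg and He, 2018]. Our games have a single equilibrium, and beliefs at rarely used signals sustain a cycle instead.

## 2 Preliminaries

**Finite signaling games.** There are $K$ types $\theta_k$, $K$ signals $s_k$, $K$ actions, a full-support prior $\pi$, and payoffs $u_S(\theta,s,a)$ and $u_R(\theta,s,a)$ in $[-1,1]$. A profile $q=(q_S,q_R)$ induces posteriors $\mu(\theta\mid s)\propto\pi(\theta)q_S(s\mid\theta)$. A game has *precision* $U\in\mathbb N$ if $\pi$ is uniform and all payoffs are multiples of $1/U$.

In the *Riley outcome* $q^\star$, type $\theta_k$ sends its *own* signal $s_k$. Any other signal is a *lie*. Actions can be relabeled separately at each signal, so we write $a^\star$ for the Riley response at every signal. We keep STB's first assumption throughout.

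**Assumption 1.** $u_R(\theta_k,s_k,a^\star)>u_R(\theta_k,s_k,a)$ for all $k$ and $a\ne a^\star$.

A lie $s$ of $\theta_k$ is *dominated* if $\min_a u_S(\theta_k,s_k,a)>\max_a u_S(\theta_k,s,a)$. A type is *honest* if all its lies are dominated, and *opportunistic* otherwise. STB's second assumption says that every type is honest.

**Solution concepts.** An EFCCE [Farina, Bianchi and Sandholm, 2020] is a distribution over pure strategy pairs $(\sigma,\alpha)$ such that, for all $\theta,s,a$,

$$\mathbb E\,u_S\big(\theta,\sigma(\theta),\alpha(\sigma(\theta))\big)\ge \mathbb E\,u_S(\theta,s,\alpha(s)),\tag{1}$$

$$\sum_{\theta'}\pi(\theta')\,\mathbb E\Big[\mathbf 1\{\sigma(\theta')=s\}\big(u_R(\theta',s,\alpha(s))-u_R(\theta',s,a)\big)\Big]\ge0.\tag{2}$$

Every PE induces an EFCCE. So if $q^\star$ is a PE and the unique EFCCE, it is the unique PE.

**Feedback and algorithms.** Posterior feedback is STB's oracle:

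$$Q_S(\theta,s)=\sum_a q_R(a\mid s)u_S(\theta,s,a),\qquad Q_R(s,a)=\sum_\theta\mu(\theta\mid s)u_R(\theta,s,a).$$

Gradient feedback multiplies $Q_S(\theta,\cdot)$ by $\pi(\theta)$ and $Q_R(s,\cdot)$ by the probability of $s$.

We call types and signals *nodes*, and the choices available there *options*. Each node keeps a vector of *scores* $Y^{t+1}=Y^t+\eta_tQ^t$. OMA plays $\Phi(Y^t)$, and Opt. OMA plays $\Phi(Y^t+\eta_{t-1}Q^{t-1})$, with no prediction term at $t=0$. Step sizes always satisfy $0<\eta_t\le1$ and $\sum_t\eta_t=\infty$.

Unless stated otherwise, $\Phi$ is the logit map $\Phi_a(y)\propto e^{y_a}$. Theorem 2 also covers the *power maps* $\Phi_a(y)=(c-y_a)^{-p}$, where $p\ge1$ and $c>\max_a y_a$ normalizes. These arise from the log-barrier ($p=1$) and from Tsallis entropies ($p>1$).

**Definition 1.** A measurable path $q(\tau)$, $\tau\ge0$, of interior profiles has scores $\int_0^\tau Q$, written $Y(\theta,s)$ for the Sender and $Z(s,a)$ for the Receiver. For $E\ge1$, it is an *$E$-logit trajectory* if the log-odds of any two options at a node always lie within $E$ of their score difference.

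Let round $t$ last for time $\eta_t$. If all initial probabilities are at least $\rho$, then OMA and Opt. OMA are $E$-logit trajectories with $E=4+\log(1/\rho)$. Indeed, discretization and optimism each change a score difference by at most $2$. From the uniform profile, $E=4$ suffices.

Dividing all payoffs by a constant greater than one only slows down time. We may therefore state our examples with payoffs outside $[-1,1]$.

## 3 Global Last-iterate Convergence

In this section, $C\ge1$ denotes constants that depend only on the game and $E$, and that are polynomial in $K,U,E$ for games of precision $U$. A quantity *decays* if it is at most $Ce^{-\tau/C}$.

**Theorem 1.** *Suppose that Assumption 1 holds, at most one type is opportunistic, and $q^\star$ is the unique EFCCE. Then $\|q(\tau)-q^\star\|_\infty$ decays along every $E$-logit trajectory with posterior feedback.*

The proof uses two lemmas.

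**Lemma 1.** *If an option always trails the best score at its node by at least $\tau/C-C$, its probability decays.*

*Proof.* Put $n=E+C$. The probability is at most $\min\{1,e^{n-\tau/C}\}\le e^{1-\tau/(nC)}$. ∎

Let all types except possibly $\theta_1$ be honest. For $j\ge2$ and $x\in[0,1]$, let $\mu_x^j$ be the belief with weights proportional to $\pi(\theta_j)$ on $\theta_j$ and $x\pi(\theta_1)$ on $\theta_1$. These beliefs form a segment $I_j$. Let $A_j$ be the set of best responses at $s_j$ to beliefs in $I_j$.

**Lemma 2.** *Under the hypotheses of Theorem 1, $u_S(\theta_1,s_j,a)<\underline u:=\min_{a'}u_S(\theta_1,s_1,a')$ for all $j\ge2$ and $a\in A_j$.*

*Proof.* Let $V_j$ be the set of payoffs of $\theta_1$ at $s_j$ against mixed best responses to $\mu^j_x$, for $x\in(0,1]$. Since $a^\star$ is the unique best response for all small $x\ge0$, the set $V_j$ contains the payoff of every action in $A_j$. It is a closed interval. Indeed, best responses change at finitely many values of $x$, and at each such value those of both adjacent pieces are optimal.

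Suppose that $\bar v=\max_j\max V_j\ge\underline u$, and let $j$ attain the maximum. Put $u^\star=u_S(\theta_1,s_1,a^\star)$ and $v=\min\{\bar v,u^\star\}\ge\underline u$. Since $q^\star$ satisfies (1), we have $u_S(\theta_1,s_i,a^\star)\le v$ for all $i\ge2$. Hence $v\in V_j$. Choose $x>0$ and a mixed best response $\zeta$ to $\mu_x^j$ that gives $\theta_1$ the payoff $v$.

Consider the following distribution. Honest types are truthful, $\alpha(s_j)\sim\zeta$ independently of everything else, and $\alpha(s_i)=a^\star$ for $i\notin\{1,j\}$. With probability $x$, type $\theta_1$ sends $s_j$ and $\alpha(s_1)$ attains $\underline u$. Otherwise $\theta_1$ sends $s_1$ and $\alpha(s_1)=a^\star$.

The Receiver and the honest types have no profitable deviation. Type $\theta_1$ earns $xv+(1-x)u^\star\ge v$. Always sending $s_1$ earns $x\underline u+(1-x)u^\star$, and any other fixed signal earns at most $v$. This is a second EFCCE, a contradiction. ∎

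*Proof of Theorem 1.* The lies of honest types decay by Lemma 1. So for $j\ge2$ the distance from $\mu(\cdot\mid s_j)$ to $I_j$ decays. Since $I_j$ is convex, the average posterior over $[0,\tau]$ is within $C/\tau$ of it.

By compactness, each $a\notin A_j$ is suboptimal on $I_j$ by at least some $\delta>0$. At precision $U$ we may take $\delta=1/(4U^2)$. Indeed, the smallest gap occurs at an endpoint of $I_j$ or where two payoff lines cross, and there the weight on $\theta_1$ has denominator at most $4U$.

The scores at $s_j$ are $\tau$ times the payoffs against the average posterior. Thus $a$ trails by at least $\delta\tau-C$, and its probability decays. By Lemma 2, $Q_S(\theta_1,s_1)-Q_S(\theta_1,s_j)$ is at least $1/C$ minus a decaying term. Hence the lies of $\theta_1$ decay, and so does $1-\mu(\theta_k\mid s_k)$ for every $k$. Assumption 1 and Lemma 1 complete the proof. ∎

We now allow two opportunistic types, in a form that causes no difficulty for gradient feedback.

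**Definition 2.** A *detection game* satisfies Assumption 1 and the following conditions.

1. All lies are dominated, except possibly $s_2$ for $\theta_1$ and $s_1$ for $\theta_2$.
2. At both $s_1$ and $s_2$, the action $a^\star$ is the unique best response to each of $\theta_1$ and $\theta_2$.
3. For $\{i,j\}=\{1,2\}$, we have $\min_a u_S(\theta_i,s_i,a)>u_S(\theta_i,s_j,a^\star)$.

**Proposition 1.** *In a detection game, $q^\star$ is a strict separating PE and the unique EFCCE. Moreover, $\|q(\tau)-q^\star\|_\infty$ decays along every $E$-logit trajectory with gradient feedback.*

*Proof.* Strictness is immediate. In an EFCCE, (1) excludes dominated lies, as in STB's proof of their Theorem 5. Then (2) with $a=a^\star$ forces $\alpha(\sigma(\theta))=a^\star$ almost surely for every $\theta$. Condition 3 and (1) now exclude the two remaining lies.

Along a trajectory, dominated lies decay. For $i=1,2$, let $W_i(\tau)=\int_0^\tau\big(q_S(s_i\mid\theta_1)+q_S(s_i\mid\theta_2)\big)$. These functions are nondecreasing, and $W_1+W_2\ge2\tau-C$. By condition 2, $a^\star$ leads every other action at $s_i$ by at least $W_i/C-C$.

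Let $\delta$ be the smaller margin in condition 3. For some $i\in\{1,2\}$, we then have $q_R(a^\star\mid s_i)\ge1-\delta/4$ from time $C$ onward. Let $j=3-i$. From that time, $\theta_j$ earns at least $\delta/2$ more at $s_j$ than at $s_i$, so its lies decay. Hence $W_j\ge\tau-C$, and $1-q_R(a^\star\mid s_j)$ decays. The same argument now applies with $i$ and $j$ exchanged. At the remaining signals, Assumption 1 and Lemma 1 apply directly. ∎

## 4 Limitations to Global Last-iterate Convergence

**Theorem 2.** *For $K=3$ and the uniform prior, there is a nonempty open set of detection games with the following property. For the logit map and for each power map, there is a nonempty open set of interior profiles from which OMA and Opt. OMA with posterior feedback satisfy*

$$q_R^t(a^\star\mid s_1)\to0\quad\text{and}\quad q_R^t(a^\star\mid s_2)\to0$$

*for all step sizes in $(0,1]$ with divergent sum. In particular, neither the iterates nor their averages converge to $q^\star$, and the Receiver has linear regret.*

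The instance has actions $b\in\{+1,-1\}$ and $a^\star$. Its payoffs are given in Table 2, where $\varepsilon$ is small and $\Lambda$ is large. It is a detection game, and this is an open condition.

**Table 2.** Payoffs $(u_S,u_R)$. At $s_3$, types $\theta_1,\theta_2$ get $-2$, type $\theta_3$ gets $0$, and the Receiver gets $\mathbf 1\{a=a^\star\}$.

| | $(s_1,b)$ | $(s_1,a^\star)$ | $(s_2,b)$ | $(s_2,a^\star)$ |
|---|---|---|---|---|
| $\theta_1$ | $(b,\ b)$ | $(0,\ 4)$ | $(0,\ -3b)$ | $(-2,\ 4)$ |
| $\theta_2$ | $(0,\ -3b)$ | $(-2,\ 4)$ | $(-b,\ b)$ | $(0,\ 4)$ |
| $\theta_3$ | $(-\varepsilon,\ b)$ | $(-\varepsilon,\ -\Lambda)$ | $(-\varepsilon,\ 3b)$ | $(-\varepsilon,\ -\Lambda)$ |

While $a^\star$ is unused, the opportunistic types move between $s_1$ and $s_2$ and leave each signal nearly unused in turn. The posterior there concentrates on $\theta_3$, against whom $a^\star$ is very costly. This loss is almost never incurred, but posterior feedback counts it in full.

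### 4.1 The Oscillator

For $i=1,2$, let

$$w_i=Y(\theta_i,s_1)-Y(\theta_i,s_2),\qquad z_i=\tfrac12\big(Z(s_i,+1)-Z(s_i,-1)\big).$$

Put $x=(x_1,x_2,x_3,x_4)=(z_1,w_1,z_2,w_2)$, and extend the indices to all integers by $x_{k+4}=-x_k$. Table 3 gives the ideal motion. The velocity of $z$ depends only on the signs of $w$, and conversely.

**Table 3.** The eight phases. "Both" is the uniform belief on $\{\theta_1,\theta_2\}$.

| $k \bmod 8$ | signs of $x$ | belief at $s_1$ | belief at $s_2$ | velocity of $x$ |
|---|---|---|---|---|
| 1 | $+---$ | $\theta_3$ | both | $(1,1,-1,-1)$ |
| 2 | $++--$ | $\theta_1$ | $\theta_2$ | $(1,1,1,-1)$ |
| 3 | $+++-$ | $\theta_1$ | $\theta_2$ | $(1,1,1,1)$ |
| 4 | $++++$ | both | $\theta_3$ | $(-1,1,3,1)$ |
| 5 | $-+++$ | both | $\theta_3$ | $(-1,-1,3,1)$ |
| 6 | $--++$ | $\theta_2$ | $\theta_1$ | $(-3,-1,-3,1)$ |
| 7 | $---+$ | $\theta_2$ | $\theta_1$ | $(-3,-1,-3,-1)$ |
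| 8 | $----$ | $\theta_3$ | both | $(1,-1,-1,-1)$ |

Fix a sufficiently small absolute constant $\kappa\in(0,1/100)$.

**Lemma 3.** *Let $x$ be Lipschitz on $[T_1,\bar\tau]$, where $0<T_1<\bar\tau\le\infty$. Suppose that $x(T_1)$ has the signs of phase 1, with absolute values in $[0.9T_1,6.5T_1]$. Suppose that the following hold up to an error in each velocity whose absolute integral over any $[T,8T]\cap[T_1,\bar\tau]$, $T\ge T_1$, is at most $\kappa T$:*

- *all speeds are at most $3$;*
- *$\dot w$ is given by Table 3 whenever $|z_1|,|z_2|\ge\kappa\tau$;*
- *$\dot z$ is given by Table 3 whenever $|w_1|,|w_2|\ge\kappa\tau$.*

*Then, successively for each $k$ with $8T_k\le\bar\tau$, there is $T_{k+1}\in[1.5T_k,8T_k]$ with $x_{k+1}(T_{k+1})=0$ such that on phase $k$, the interval $[T_k,T_{k+1}]$:*

1. *$x_{k-1},x_{k-2}\ge0.29\tau$ and $x_k,x_{k-3}\ge-\tau/100$;*
2. *$x_k\ge\tau/20$ for $\tau\ge1.1T_k$;*
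3. *$x_{k-3}\ge\tau/20$ for $\tau\le0.9T_{k+1}$, and $x_{k-3}\ge0.29\tau$ for $\tau\le1.1T_k$.*

*Proof.* Let $\nu_k=3$ if $k\equiv6\pmod 8$, and $\nu_k=1$ otherwise. In row $k$ of Table 3, $x_{k-3}$ decreases at speed $\nu_k$. The coordinates $x_{k-2},x_{k-1},x_k$ increase at speeds at least $\nu_{k+1},\nu_{k+2},1$, respectively. We show by induction that at $T=T_k$,

$$x_k\ge0,\quad x_{k-1}\ge0.3T,\quad x_{k-2}\ge0.3\nu_{k+1}T,\quad x_{k-3}\ge0.52\nu_kT.\tag{3}$$

This holds for $k=1$. The speed bound gives $|x_i(\tau)|\le6.6\tau$ throughout. Let $\hat x$ start at $x(T)$ and move with the velocity in row $k$. Then $\hat x_{k-3}$ vanishes at a time $\hat T\in[1.52T,7.6T]$.

Let $T'$ be the first time after $T$ at which $x_{k-1}$ or $x_{k-3}$ equals $8\kappa T$, or $8T$ if that is earlier. These two coordinates form either $w$ or $z$. So until $T'$, the other two coordinates $x_k,x_{k-2}$ stay within $\kappa T$ of $\hat x$. In particular, they are at least $8\kappa T$ on $[T+9\kappa T,T']$. It follows that $x_{k-1},x_{k-3}$ stay within $55\kappa T$ of $\hat x$ until $T'$. Thus $T'$ is triggered by $x_{k-3}$, and $T'=\hat T+O(\kappa T)$.

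At $T'$, both $x_k$ and $x_{k-2}$ exceed $T/2$. They stay above $8\kappa T$ for a further time $9\kappa T$, within which $x_{k-3}$ reaches zero. Let $T_{k+1}$ be this zero. Then $T_{k+1}=\hat T+O(\kappa T)$ and $x=\hat x+O(\kappa T)$ on the phase, with absolute implied constants.

Up to $O(\kappa\tau)$, we therefore have $x_{k-1},x_{k-2}\ge0.3\tau$, as well as $x_k\ge\tau-T_k$ and $x_{k-3}\ge T_{k+1}-\tau$. This gives statements 1–3. Finally, $T\le0.66\hat T$, so at time $\hat T$,

$$\hat x_k\ge0.34\hat T,\qquad \hat x_{k-1}\ge0.34\nu_{k+2}\hat T,\qquad \hat x_{k-2}\ge\nu_{k+1}(\hat T-0.7T)\ge0.53\nu_{k+1}\hat T.$$

For small $\kappa$, this gives (3) for $k+1$. ∎

The *core* of phase $k$ is $[1.1T_k,1.3T_k]$. There, all four coordinates have the signs in Table 3 and absolute value at least $\tau/20$.

Call cycle $j\ge0$ *complete* if $8^9T_{8j+1}\le\bar\tau$. Lemma 3 then covers phases $8j+1,\dots,8j+9$. For finite $\tau\in[8^9T_1,\bar\tau]$, the largest $j$ with $8^9T_{8j+1}\le\tau$ satisfies $T_{8j+1}\ge8^{-17}\tau$. For this complete cycle,

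$$\text{the cores of phases }8j+1\text{ and }8j+4\text{ precede }\tau\text{ and have length at least }8^{-18}\tau.\tag{4}$$

### 4.2 Proof of Theorem 2

With three options, the logit and power maps have two properties.

- An option that trails another by $u>0$ has probability at most $1/u$.
- Suppose one option trails the leader of its node by at least $u'$, and a second trails the leader of its node by at most $u\le u'-3$. Then the first has at most $(u+3)/u'$ times the probability of the second.

Both follow because an option that trails the leader by exactly $u$ has probability in $[e^{-u}/3,e^{-u}]$ or in $[(3+u)^{-p},(1+u)^{-p}]$, respectively.

Take $\Lambda=8^{20}$, then $\varepsilon$ small, then $T_1$ large. We do not optimize these constants. Consider any game whose payoffs are within $\varepsilon/4$ of Table 2. Start time at $T_1$ and interpolate the scores linearly. Discretization and optimism change the argument of $\Phi$ by an amount bounded independently of $T_1$. For $i=1,2$, put

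$$D_i=\tfrac12\big(Z(s_i,+1)+Z(s_i,-1)\big)-Z(s_i,a^\star).$$

Choose initial scores that satisfy the following with errors less than $1$:

- $x=T_1(1,-1,-1,-1)$ and $D_1=D_2=8^{10}T_1$;
- both lies of $\theta_3$ trail $s_3$ by $\varepsilon T_1$;
- for $\theta_1$ and $\theta_2$, the signal $s_3$ trails their own signal by $T_1$.

The map $\Phi$ is a homeomorphism from score differences to interior distributions, so these conditions define an open set of profiles.

At all later times, the lies of $\theta_3$ trail by between $\varepsilon\tau/3$ and $2\varepsilon\tau$. For $\theta_1$ and $\theta_2$, the signal $s_3$ trails by at least $\tau/2$. Let $\bar\tau$ be the first time at which $\min_iD_i=\tau$, or $\infty$ if there is none. Until then, $q_R(a^\star\mid s_i)=O(1/\tau)$.

Suppose that $|w_1|,|w_2|\ge\kappa\tau$. At a signal favored by an opportunistic type, the first property shows that the posterior is within $O(1/(\varepsilon\tau))$ of the belief in Table 3. At a signal favored by neither, the second property gives $\theta_3$ posterior $1-O(\varepsilon/\kappa)$. Likewise, if $|z_1|,|z_2|\ge\kappa\tau$, then $\dot w_i=\operatorname{sgn}z_i+O(\varepsilon+1/(\kappa\tau))$. All velocity errors are thus at most $\kappa/8$, and Lemma 3 applies.

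We have $\dot D_i\ge\Lambda\mu(\theta_3\mid s_i)-5$. For $\tau\le8^9T_1$, the initial value gives $D_i\ge2\tau$. For larger $\tau\le\bar\tau$, (4) gives

$$D_i\ge\tfrac12\Lambda\,8^{-18}\tau-5\tau\ge2\tau.$$

Hence $\bar\tau=\infty$ and $q_R(a^\star\mid s_i)\to0$. Since the dominated lies vanish, always playing $a^\star$ would gain the Receiver at least $\frac23(1-\varepsilon/2)-o(1)$ per round. ∎

## 5 Undecidability of Convergence

The initial profiles in Theorem 2 are close to the boundary. By adding honest types, we obtain failure from the uniform profile and make it depend on a computation. The *settling time* of a trajectory is the infimum of the times after which $\|q(\tau)-q^\star\|_\infty\le1/2$ always holds.

Fix a deterministic counter machine $\mathcal M$ for which it is undecidable whether $\mathcal M$ halts with input $N$ in its first counter [Minsky, 1967].

**Theorem 3.** *There is an absolute constant $K$ such that, for every $E\ge1$, there is a computable sequence of detection games $\mathcal G_N$ with $K$ types, uniform prior and rational payoffs, in which every $E$-logit trajectory with posterior feedback satisfies the following.*

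1. *If $\mathcal M$ does not halt on $N$, then $q_R(a^\star\mid s_1)\to0$ and $q_R(a^\star\mid s_2)\to0$.*
2. *If $\mathcal M$ halts on $N$ after $n$ steps, then $q(\tau)\to q^\star$, with settling time at least $2^n$.*

### 5.1 The Construction

We first encode $\mathcal M$ by a recursion with nonnegative coefficients, so that relative errors are not amplified. Put $\bar r=2^{N+2}$.

**Lemma 4.** *There are $d$, a map $\iota:\{0,\dots,d\}\to\{0,\dots,d\}$, and coefficients $\lambda_i(\gamma)\in\{0,\frac14,\dots,4\}$ for $\gamma\in\{0,1\}^d$, with the following property. From $N$ one can compute $r^0\in\mathbb N^{d+1}$ such that the recursion*

$$r^{-1}=0,\qquad r_i^{k+1}=r_i^{k-1}+\lambda_i(\gamma^k)\,r^k_{\iota(i)},\qquad\gamma^k=\big(\mathbf 1\{r_i^k>\tfrac32r_0^k\}\big)_{i=1}^d\tag{5}$$

*satisfies $r_0^k=2^k$ and $r_i^k/r_0^k\in[\frac14,1]\cup[2,2^k\bar r]$. Moreover, $\gamma_d^k=1$ exactly when $\mathcal M$ halts on $N$ in fewer than $k$ steps.*

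*Proof.* A *transition* is an instruction together with the outcome of its zero test. It changes each counter by at most one. After halting, let $\mathcal M$ repeat an idle transition.

Use one coordinate for each counter, and let coordinate $0$ be an extra counter that is always zero. Add a start flag and one flag for each transition, with coordinate $d$ for the idle transition. We maintain that a counter with value $n$ after $k$ steps has $r_i^k=2^{k+n}$. The flag of the last transition, or the start flag if $k=0$, has ratio $r_i^k/r_0^k\in[2,3]$. All other flags have ratio in $[\frac14,1]$. Then $\gamma^k$ determines both the last and the next transition.

For a counter with previous value $n+\Delta^-$ and next value $n+\Delta^+$, take $\iota(i)=i$ and $\lambda_i=2^{1+\Delta^+}-2^{-1+\Delta^-}$. Omit the second term at the start. For a flag, take $\iota(i)=0$, with $\lambda_i=4$ for the next transition and $\lambda_i=\frac12$ otherwise. The new ratio of a flag is then a number in $[0,\frac34]$ plus $2$ or $\frac14$, respectively. Patterns $\gamma$ that do not have exactly one flag set receive coefficient zero. ∎

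Let $\Omega$ be the set of bit vectors $\omega=(\beta,\beta_0,\dots,\beta_d,\gamma_1,\dots,\gamma_d)$. For $R\in\mathbb R$ and $r\in\mathbb R^{d+1}$, define

$$\Psi_\omega(R,r)=\beta R+\sum_{i=0}^d\beta_i(R+r_i)+\sum_{i=1}^d\gamma_i\big(r_i-\tfrac32r_0\big),\qquad P_i(\omega)=\lambda_i(\gamma)\,(\beta_{\iota(i)}-\beta).$$

If $r$ is positive and $\omega$ maximizes $\Psi_\omega(R,r)$, then $P_i(\omega)$ is a pulse of height $\lambda_i(\gamma)$ on $-r_{\iota(i)}<R<0$. The oscillator will sweep $R$ through this interval, and the other player's scores will integrate the pulse.

Set $L=21d+15$, so that $|\Psi_\omega(R,r)|\le L-4$ when $|R|\le3$ and $\|r\|_\infty\le5$. Let $1/\varepsilon$ be an integer with $\varepsilon(L+5)\le\kappa/2$. Put

$$S=C_1\bar r,\qquad B=S^2,\qquad\Lambda=B^3,$$

where $C_1$ is a large integer depending only on $\mathcal M$ and $E$.

The types are $\theta_1$, $\theta_2$ and the pairs $(\omega,h)\in\Omega\times\{0,1\}$. Write $\Theta_0=\Omega\times\{0\}$. The actions are $a^\star$, a *loading* action $\ell$, and the *regular* actions $(b,\omega')\in\{\pm1\}\times\Omega$. Thus $K=2|\Omega|+2$.

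As in Table 2, let $(f_1,f_2)$ equal $(1,-3)$ at $\theta_1$, $(-3,1)$ at $\theta_2$, and $(1,3)$ at every other type. Let $P(\theta_1)=P(\theta_2)=0$ and $P((\omega,h))=P(\omega)$.

**Table 4.** Payoffs of $\mathcal G_N$, before division by $\Lambda$.

| | $(b,\omega')$ | $\ell$ | $a^\star$ |
|---|---|---|---|
| $u_S(\theta_1,s_1,\cdot)$ | $b$ | $-B$ | $0$ |
| $u_S(\theta_1,s_2,\cdot)$ | $0$ | $0$ | $-2B$ |
| $u_S(\theta_2,s_1,\cdot)$ | $0$ | $-B$ | $-2B$ |
| $u_S(\theta_2,s_2,\cdot)$ | $-b$ | $0$ | $0$ |
| $u_S((\omega,h),s_1,\cdot)$ | $\varepsilon\big[\Psi_\omega(b+\frac14,\frac12P(\omega'))+h\gamma'_d\mathbf 1\{b=-1\}-L\big]$ | $\varepsilon\big[\Psi_\omega(-B,Sr^0)-B\big]$ | $-\varepsilon$ |
| $u_R(\theta,s_1,\cdot)$ | $bf_1(\theta)+\Psi_{\omega'}(f_1(\theta),\frac54P(\theta))$ | $-L$ | $-\Lambda$ on $\Theta_0$, else $L$ |
| $u_R(\theta,s_2,\cdot)$ | $bf_2(\theta)$ | $-L$ | $-\Lambda$ on $\Theta_0$, else $L$ |

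At all other signals, $\theta_1$ and $\theta_2$ get $-2B$, and the Receiver gets $\mathbf 1\{a=a^\star\}$. Type $(\omega,h)$ gets $0$ at its own signal and $-\varepsilon$ from every lie other than $s_1$.

Since $\Psi_\omega(-B,Sr^0)\le dS\bar r\le B-1$, every lie of $(\omega,h)$ pays at most $-\varepsilon$. So these types are honest. Regular actions give the Receiver payoffs in $[-L+1,L-1]$. Hence $\mathcal G_N$ is a detection game.

### 5.2 Analysis of the Dynamics

Fix an $E$-logit trajectory with posterior feedback. From now on, $c>0$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\mathcal M$ and $E$. The integer $C_1$ is chosen after them.

Let $\langle\cdot\rangle_i$ denote the sum over regular actions weighted by $q_R(\cdot\mid s_i)$. With integrals over $[0,\tau]$, define

$$m=\int q_R(\ell\mid s_1),\qquad w_i=\int\langle b\rangle_i-Bm,\qquad z_i=\int\sum_\theta\mu(\theta\mid s_i)f_i(\theta),$$

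$$R=\int\langle b+\tfrac14\rangle_1-Bm,\qquad H=\int\langle\gamma'_d\mathbf 1\{b=-1\}\rangle_1,$$

$$y=\tfrac12\int\langle P(\omega')\rangle_1+Sm\,r^0,\qquad v=\tfrac54\int\sum_\theta\mu(\theta\mid s_1)P(\theta).$$

We call $y$ and $v$ the *registers*. By linearity of $\Psi$,

$$Z(s_1,(b,\omega'))=bz_1+\Psi_{\omega'}(z_1,v),\qquad Y((\omega,h),s_1)=\varepsilon\big[\Psi_\omega(R,y)+hH\big]+Y((0,0),s_1).\tag{6}$$

Also $Z(s_2,(b,\omega'))=bz_2$.

The own signal of an honest type $\theta$ leads with score zero, so $q_S(s\mid\theta)=\Theta(e^{Y(\theta,s)})$. Pair each regular action or honest type with the one obtained by flipping a given bit. Then (6) gives the *bit estimate*: under $q_R(\cdot\mid s_1)$ or $\mu(\cdot\mid s_1)$, a bit whose coefficient in (6) is $u$ disagrees with the sign of $u$ with probability $O(e^{-|u|})$. The same holds for $b$ at $s_2$.

Let $\bar\tau\in(0,\infty]$ be the first time at which $\int\big(q_R(a^\star\mid s_1)+q_R(a^\star\mid s_2)\big)=1/B$. Put

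$$\xi(\tau)=e^{-c\tau}+q_R(a^\star\mid s_1)+q_R(a^\star\mid s_2),\qquad\text{so that}\quad\int_0^{\bar\tau}\xi=O(1).$$

The loading action has probability at most $e^{E-\tau}$ at $s_1$ and $s_2$. Until $\bar\tau$, we therefore have

$$Y(\theta_i,s_1)-Y(\theta_i,s_2)=w_i+O(1),\qquad R=w_1+\tau/4+O(1).$$

Since $Y((0,0),s_1)\ge-\varepsilon(L\tau+Bm)$, it follows that until $\bar\tau$,

$$\frac{\mu(\{\theta_1,\theta_2\}\mid s_1)}{\mu(\text{honest}\mid s_1)}=O\Big(\exp\big(\max_iw_i+\varepsilon(L\tau+Bm)\big)\Big).\tag{7}$$

Finally, let $G_i=\int\mu(\Theta_0\mid s_i)$. Comparison with any regular action gives $q_R(a^\star\mid s_i)\le\exp(E+2L\tau-\Lambda G_i)$. This yields the implication

$$G_1,G_2\ge c\tau/B\text{ on }[0,\bar\tau]\quad\Longrightarrow\quad\bar\tau=\infty\ \text{ and }\ q_R(a^\star\mid s_i)\to0\ \ (i=1,2),\tag{8}$$

because the integral defining $\bar\tau$ is then $O(B^{-2})<1/B$.

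**Lemma 5.** *Let $T_1=Bm(\infty)/5$ and $S_*=Sm(\infty)$. Then $T_1=\Theta(B)$, $S_*=\Theta(S)$, $\bar\tau\ge8^9T_1$, and $G_i\ge c\min\{\tau,1\}$. At time $T_1$, we have $y=S_*r^0+O(1)$, $v=O(1)$ and $H=O(1)$. Lemma 3 applies on $[T_1,\bar\tau]$, with velocity errors $O(\xi)$.*

*Proof.* On $[0,1]$, every score at $s_1$ is at most $L$, and that of $\ell$ is at least $-L$. Hence $c\le m(1)\le m(\infty)\le e^E$.

For $\tau\le\min\{1,\bar\tau\}$, the ratio in (7) is $O(1)$ and $H\le1$, so $\mu(\Theta_0\mid s_1)\ge c$. Also $\mu(\Theta_0\mid s_2)\ge c$, since honest types have score $-\varepsilon\tau$ at $s_2$. Thus $G_i\ge c\min\{\tau,1\}$ until $\bar\tau$. Since $T_1=O(B)$, (8) excludes $\bar\tau<8^9T_1$.

After a constant time, $m(\tau)\ge0.9\,m(\infty)$. Together with $Bm(1)\ge cB$, this gives $Bm(\tau)\ge4.5\tau$ on $[1,T_1]$. On this interval, $w_1$, $w_2$, $R$ and the exponent in (7) are all at most $-\tau$. Moreover,

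$$R+y_i\le\tfrac{13}4\tau-(B-S\bar r)m\le-\tau.$$

Therefore $z_1=\tau+O(1)$ and $z_2=-\tau+O(1)$ on $[0,T_1]$, and the bit estimate gives $v=O(1)$. Applying it next to the Receiver gives the claims on $y$ and $H$, and

$$x(T_1)=T_1(1,-4,-1,-6)+O(1).$$

After $T_1$, we have $Bm\le5\tau$ and $Bq_R(\ell\mid s_1)=O(\xi)$. This gives the hypotheses of Lemma 3 on speeds and on $\dot w$. If $|w_1|,|w_2|\ge\kappa\tau$, each opportunistic type sends its favored signal with probability $1-O(\xi)$, and honest types lie with probability $O(e^{-\varepsilon\tau})$. At a signal favored by neither opportunistic type, honest types have posterior $1-O(e^{-\kappa\tau/2})$. This follows from (7) at $s_1$, and from their score $-\varepsilon\tau$ at $s_2$. So $\dot z$ follows Table 3 up to $O(\xi)$. ∎

Each cycle performs two steps of (5). Let

$$t_0=T_1,\qquad t_{2j+1}=T_{8j+2},\qquad t_{2j+2}=1.1\,T_{8j+9}.$$

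*Step $k$* is the interval $[t_k,t_{k+1}]$, and it belongs to cycle $\lfloor k/2\rfloor$. Its *source* is $y$ for even $k$ and $v$ for odd $k$. Its *target* is the other register.

**Lemma 6.** *Throughout any step $k$ of a complete cycle, each coordinate of the source equals that of $S_*r^k$ up to relative error $1/10$.*

*Proof.* Whenever the source $r$ has this accuracy, Lemma 4 shows that $r_i-\frac32r_0$ has the sign prescribed by $\gamma_i^k$. Its absolute value is at least $M_k:=S_*2^k/10$.

Assume inductively that, at $t_k$, the source and target equal $S_*r^k$ and $S_*r^{k-1}$ up to relative error $\delta_k\le1/20$. For $k=0$, the target is instead $O(1)$, and $\delta_0=O(1/S)$. We claim that the source moves by $O(1)$ during the step, and that in total

$$\text{target}_i\ \text{ increases by }\ \lambda_i(\gamma^k)\cdot\text{source}_{\iota(i)}+O(1).\tag{9}$$

We argue up to the first time at which a register coordinate reaches $\kappa\tau$ in absolute value. The estimates below bound all coordinates by $6S_*4^k\bar r$ up to that time. Since $t_k\ge5^{k-1}T_1=5^{k-2}SS_*$, this is less than $\kappa t_k$ for large $C_1$. So no such time occurs within the step.

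*Even steps.* Here $z_1\ge\tau/20$, by Lemma 3 and, for $k=0$, the value of $z_1(T_1)$. The Receiver's bits $b,\beta',\beta'_i$ thus equal $1$, except with probability $O(\xi)$. Hence $\dot y=O(\xi)$ and $\dot R=\frac54+O(\xi)$. Up to $O(1)$, the source $y$ is constant and $R$ is affine with slope $\frac54$.

By Lemma 3, $R\le-\tau/30$ at the start of the step, and $R=\tau/4+O(1)$ at its end. So $R$ crosses all of $[-y_{\iota(i)},0]$. During the crossing, $w_1,w_2\le-\tau/5$, so honest types have posterior $1-O(\xi)$ at $s_1$. The bit estimate gives

$$\dot v_i=\tfrac54\,\mathbf 1\{-y_{\iota(i)}<R\le0\}\Big(\lambda_i(\gamma^k)+O\big(\xi+e^{-\varepsilon M_k}\big)\Big)+O\big(e^{-\varepsilon|R|}+e^{-\varepsilon|R+y_{\iota(i)}|}\big).\tag{10}$$

The indicator has integral $\frac45y_{\iota(i)}+O(1)$, and the last term has integral $O(1)$. Since $y_{\iota(i)}=O(M_k^2)$, we also have $y_{\iota(i)}e^{-\varepsilon M_k}=O(1)$. This proves (9).

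*Odd steps.* Drop the offset $8j$ and number the phases $2,\dots,9$. By Lemma 3:

- in phases 2–5, $w_1\ge-\tau/100$, so $R\ge\tau/5$;
- in phase 6, $w_2\ge0.29\tau$, so honest types have posterior $O(\xi)$ at $s_1$;
- in the rest of the step, $w_1\le-0.29\tau$, so $R\le-\tau/30$.

In the first and third cases, the bits $\beta,\beta_i$ agree except with probability $O(\xi)$. Thus $\dot v=O(\xi)$ throughout.

Lemma 3 also gives $|z_1|\ge\tau/20$ outside the two windows $[0.9T,1.1T]$ with $T\in\{T_5,T_9\}$. So $\dot y=O(\xi)$ outside them. Inside them, $|w_1|,|w_2|\ge\tau/20$, and Table 3 gives $z_1=T_5-\tau+O(1)$ and $z_1=\tau-T_9+O(1)$, respectively. The analogue of (10) holds for $\dot y_i$, with $(z_1,v,\frac12)$ in place of $(R,y,\frac54)$. Each window therefore adds $\frac12\lambda_i(\gamma^k)v_{\iota(i)}+O(1)$ to $y_i$. This proves (9).

The coefficients in (5) are nonnegative and $r_i^k\ge2^k/4$. So the inductive assumption holds at $t_{k+1}$ with $\delta_{k+1}=\delta_k+O(2^{-k}/S)$. Hence every $\delta_k$ is $O(1/S)$, which is at most $1/20$ for large $C_1$. ∎

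We can now complete the proof.

*Proof of Theorem 3.* Call cycle $j$ *halted* if $\gamma_d^{2j+1}=1$.

Suppose first that no complete cycle is halted. In even steps, $z_1\ge\tau/20$ gives $\dot H=O(e^{-c\tau})$. In an odd step $k$, Lemma 6 gives $\dot H=O(e^{-M_k})$, and the step lasts at most $8^{4k+5}T_1=O(M_k^{12})$. Summing over steps, $H=O(1)$ throughout all complete cycles.

Consequently, $\mu(\Theta_0\mid s_1)\ge c$ on the core of phase $8j+1$, and $\mu(\Theta_0\mid s_2)\ge c$ on the core of phase $8j+4$. By (4), $G_i\ge c\tau$ on $[8^9T_1,\bar\tau]$. Lemma 5 gives $G_i\ge c\tau/B$ at earlier times. By (8), $\bar\tau=\infty$ and $q_R(a^\star\mid s_i)\to0$. All cycles are then complete, so $\mathcal M$ does not halt. This proves part 1. It also shows that some complete cycle is halted whenever $\mathcal M$ halts.

Now suppose that $\mathcal M$ halts after $n$ steps, and let $j$ be such a cycle. On the core of phase $8j+5$, we have $\dot H=1-O(\xi+e^{-M_{2j+1}})$. Since $H$ is nondecreasing, $H\ge cB$ at all later times. The bit estimate for $h$ remains valid after $\bar\tau$, so from then on

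$$\mu(\Theta_0\mid s_1)=O(e^{-\varepsilon cB})\le\frac1{4\Lambda}.$$

Thus $a^\star$ earns at least $1/2$ more than every other action at $s_1$, and $q_R(a^\star\mid s_1)\to1$. By Definition 2, it follows in turn that $q_S(s_2\mid\theta_2)\to1$, that $q_R(a^\star\mid s_2)\to1$, and that $q_S(s_1\mid\theta_1)\to1$. At every other node the Riley option is strictly dominant. Hence $q(\tau)\to q^\star$.

After the settling time, the integrand defining $\bar\tau$ is at least $1$. Since $2j+1>n$, the settling time is therefore at least

$$\bar\tau-1\ge25^jT_1-1\ge2^n.$$

Dividing the payoffs by $\Lambda$ only increases it. ∎

**Corollary 1.** *Consider entropic OMA or Opt. OMA with posterior feedback, a fixed step size $\eta\in(0,1]$, and the uniform initial profile. For detection games with rational payoffs, uniform prior and the number of types in Theorem 3, convergence to $q^\star$ is undecidable. Among such games of precision $U$ in which the dynamics converge, the settling time is not bounded by any computable function of $U$. With gradient feedback, it is bounded by a polynomial in $U$ in all these games.*

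*Proof.* Apply Theorem 3 with $E=4$. A decision procedure for convergence would decide whether $\mathcal M$ halts. So would a computable bound on the settling time, since it would bound the length of every halting run. The last claim is Proposition 1. ∎
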